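# RELATIVE CONTINUITY OF CONVEX FUNCTIONS AND UNIFORM APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Benoist and Daniilidis proved that a lower semicontinuous convex function is continuous relative to its domain exactly when its subdifferential is strongly cyclically monotone there, and that a locally bounded selection of the subdifferential suffices for this. We determine the Banach spaces in which these results have approximate versions. In dimension at most two, the uniform distance to the relatively continuous convex functions is half the defect of strong cyclic monotonicity. In every higher dimension it can be infinite while the defect is arbitrarily small. Functions with a locally bounded selection are uniformly dense among the relatively continuous ones if and only if the dimension is finite. In fact, every infinite-dimensional Banach space has an equivalent norm whose closed unit ball carries a continuous convex function at infinite distance from all locally uniformly continuous convex functions.

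## 1 Introduction

Let $f$ be a proper lower semicontinuous (lsc) convex function on a real Banach space $X$. Building on the σ-cyclic monotonicity of Daniilidis [7], Benoist and Daniilidis [4] showed that $f|_{\operatorname{dom} f}$ is continuous precisely when $\partial f$ is strongly cyclically monotone on $\operatorname{dom} f$. They also showed that this holds whenever $\partial f$ has a locally bounded selection on $\operatorname{dom} f$. Their counterexample to the converse, $-\sqrt{-x}$ on a half-line, is a uniform limit of Lipschitz convex functions.

Two improvements suggest themselves. If the cycle inequalities of [4] hold up to a small error, is $f$ uniformly close to a relatively continuous convex function? If they hold exactly, can a small uniform perturbation of $f$ produce a locally bounded selection?

The neighbouring results point to positive answers. Without convexity, the distance from a bounded function on a metric space to the continuous functions is half its oscillation ([5, Proposition 1.18], see also [6]), and continuous functions are uniform limits of locally Lipschitz ones. On *open* convex sets, continuous convex functions are uniform limits of real analytic convex functions in finite dimensions (Azagra [1]), and of $C^1$ convex functions when $X^*$ has an equivalent locally uniformly rotund dual norm (Azagra and Mudarra [2]). At boundary points, the question of when continuity is automatic is treated in [8, 9], and Veselý and Zajíček [14] gave examples in which convex extension is impossible. These works do not decide either question. In particular, Examples 3.1 and 3.2 of [14] are themselves locally Lipschitz.

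We prove that the first improvement holds exactly when $\dim X\le 2$, and the second exactly when $\dim X<\infty$. Beyond these thresholds we construct functions that admit no approximation with any finite error (Theorems 5 and 7). Thus the theorem of [2] does not extend to closed convex bodies in any infinite-dimensional space, even if smoothness is weakened to local uniform continuity.

Section 2 contains the notation and a quantitative form of the results of [4]. The positive results are proved in Section 3. Section 4 gives the two constructions and the resulting classification.

## 2 Preliminaries

We write $B(x,\delta)$ for the closed ball with centre $x$ and radius $\delta$, and $\Gamma(X)$ for the set of proper lsc convex functions on $X$. Two subclasses will be compared:

- $\mathcal C$ consists of those $f$ for which $f|_{\operatorname{dom} f}$ is continuous;
- $\mathcal L$ consists of those $f$ for which $\partial f$ has a locally bounded selection on $\operatorname{dom} f$. This means that for each $x\in\operatorname{dom} f$ there are $M,\delta>0$ such that $\partial f(z)$ contains an element of norm at most $M$ whenever $z\in \operatorname{dom}\partial f\cap B(x,\delta)$.

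Put $d(f,g)=\sup_{\operatorname{dom} f}|f-g|$ if $\operatorname{dom} f=\operatorname{dom} g$, and $d(f,g)=+\infty$ otherwise. The distances $d(f,\mathcal C)$ and $d(f,\mathcal L)$ are the corresponding infima.

Functions given on a subset of $X$ are extended by $+\infty$. If $f\in\Gamma(X)$, and $g$ is convex and continuous on $\operatorname{dom} f$ with $d(f,g)<\infty$, then $g\in\mathcal C$. Indeed, $g$ tends to $+\infty$, as $f$ does, at each point outside $\operatorname{dom} f$.

**Definition 1** Let $f\in\Gamma(X)$ and $x\in\operatorname{dom} f$. The *cyclic defect* $\kappa_f(x)\in[0,+\infty]$ is the infimum of the numbers $\varepsilon>0$ for which there is $\delta>0$ such that
$$\limsup_{n\to\infty}\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le\varepsilon \tag{1}$$
whenever $x_i^*\in\partial f(x_i)$, $x_1\in B(x,\delta)$ and $x_i\to x$. We set $\kappa(f)=\sup_{\operatorname{dom} f}\kappa_f$.

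Strong cyclic monotonicity of $\partial f$ at $x$ ([4, Definition 6]) means that $\kappa_f(x)=0$.

We use two known facts about $f\in\Gamma(X)$. First, $\operatorname{dom}\partial f$ is graphically dense: each $x\in\operatorname{dom} f$ is a limit of points $x_k\in\operatorname{dom}\partial f$ with $f(x_k)\to f(x)$ (see [11, Theorem 3.17]). Second, by [4, Proposition 1], for $u\in\operatorname{dom}\partial f$, $u'\in X$ and $\eta>0$,
$$f(u')-f(u)=\sup\sum_{i=0}^n\langle x_i^*,x_{i+1}-x_i\rangle. \tag{2}$$
The supremum runs over finite chains with $x_0=u$, $x_{n+1}=u'$ and $x_i^*\in\partial f(x_i)$ that stay within distance $\eta$ of the segment $[u,u']$.

For $x\in\operatorname{dom} f$, let
$$\bar f(x)=\inf_{\delta>0}\ \sup\{f(y):y\in\operatorname{dom} f\cap B(x,\delta)\}.$$
This function is upper semicontinuous on $\operatorname{dom} f$. The next proposition essentially repeats the arguments of [4, Theorem 8 and Proposition 13], keeping track of constants.

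**Proposition 2** *Let $f\in\Gamma(X)$.*

*(i) $\kappa_f(x)=\bar f(x)-f(x)$ for all $x\in\operatorname{dom} f$.*

*(ii) $f\in\mathcal L$ if and only if $f|_{\operatorname{dom} f}$ is locally Lipschitz.*

**Proof.** (i) The sum in (1) is at most $f(x_{n+1})-f(x_1)$. Lower semicontinuity therefore gives $\kappa_f(x)\le\bar f(x)-f(x)$.

Conversely, let $\alpha<\bar f(x)-f(x)$ and $\delta,\eta>0$. Graphical density provides $u_k\in\operatorname{dom}\partial f$ with $u_k\to x$, $u_1\in B(x,\delta)$, $f(u_1)\le f(x)+\eta$, and $f(u_k)>f(x)+\alpha$ for $k\ge2$. By (2), we can join $u_k$ to $u_{k+1}$ by a chain within $1/k$ of $[u_k,u_{k+1}]$ whose sum is at least $f(u_{k+1})-f(u_k)-2^{-k}\eta$. The concatenated chain converges to $x$, and its upper limit in (1) is at least $\alpha-2\eta$.

(ii) Suppose that a selection is bounded by $M$ on an open ball, and let $x,y\in\operatorname{dom} f$ lie in that ball. Take $x_k\in\operatorname{dom}\partial f$ tending to $x$. Eventually $f(x_k)\le f(y)+M\|x_k-y\|$, so $f(x)\le f(y)+M\|x-y\|$.

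Conversely, if $f|_{\operatorname{dom} f}$ is $M$-Lipschitz near $z$, then $z$ is a local, hence global, minimizer of $f+M\|\cdot-z\|$. The sum rule yields an element of $\partial f(z)$ of norm at most $M$. $\square$

If $g\in\mathcal C$, then $\bar f\le f+2d(f,g)$ on $\operatorname{dom} f$. Consequently,
$$d(f,\mathcal L)\ \ge\ d(f,\mathcal C)\ \ge\ \kappa(f)/2. \tag{3}$$

## 3 Approximation of convex functions

Subtracting a continuous affine minorant changes none of the quantities in (3), so in this section we may assume $f\ge0$. The functions
$$f_n(x)=\inf_{y\in X}\{f(y)+n\|x-y\|\}$$
are then convex and $n$-Lipschitz, and they increase pointwise to $f$.

The first result uses the gluing by shifted maxima of Azagra [1].

**Proposition 3** *If $\dim X<\infty$ and $f\in\mathcal C$, then $d(f,\mathcal L)=0$.*

**Proof.** The compact sets
$$Q_k=\{x: f(x)\le k,\ \|x\|\le k\},\qquad k\ge1, \tag{4}$$
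cover $\operatorname{dom} f$. Let $\varepsilon>0$. By Dini's theorem and continuity, there is $n_k$ such that $f_{n_k}>f-2^{-k-1}\varepsilon$ on a neighbourhood of $Q_k$ in $\operatorname{dom} f$. On $\operatorname{dom} f$, set
$$g=\sup_k\,(f_{n_k}+2^{-k}\varepsilon).$$
Near $Q_k$, the $k$-th term exceeds $f+2^{-k-1}\varepsilon$, hence exceeds all later terms. Thus $g$ is convex and locally Lipschitz, and $f\le g\le f+\varepsilon$. $\square$

Recall that a norm is *locally uniformly rotund* (LUR) if $\|x_k\|=\|y\|=1$ and $\|x_k+y\|\to2$ imply $x_k\to y$. The absence of boundary half-lines, assumed in (b) below, also governs a different approximation problem studied by Azagra and Stolyarov [3].

**Theorem 4** *Let $f\in\Gamma(X)$, and assume one of the following:*

*(a) $\dim X\le2$;*

*(b) $\dim X<\infty$ and the relative boundary of $\operatorname{dom} f$ contains no half-line;*

*(c) $\operatorname{dom} f$ is the closed unit ball of an equivalent LUR norm.*

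*Then $d(f,\mathcal L)=d(f,\mathcal C)=\kappa(f)/2$.*

**Proof.** By (3), we may suppose $\kappa(f)<\infty$. Fix $K>\kappa(f)$ and write $C=\operatorname{dom} f$. It is enough to find a convex $g$ with $f-K\le g\le f$ on $C$ which is continuous in cases (a) and (b), and locally Lipschitz in case (c). Indeed, $d(f,g+K/2)\le K/2$, and Proposition 3 applies in the first two cases.

We have $f>\bar f-K$ on $C$. Moreover, a continuous function that exceeds $\bar f-K$ at $x\in C$ exceeds $f-K$ on a neighbourhood of $x$ in $C$.

*Cases (a) and (b).* Passing to the affine hull, we assume that $C$ has nonempty interior in a Euclidean space. Use the sets (4), with $Q_0=\emptyset$.

Since $f$ is the supremum of its affine minorants, compactness gives, for each $k$, finitely many affine minorants whose maximum exceeds $f-K$ on $Q_k$. Keep only those that exceed $f-K$ at some point of $Q_k\setminus Q_{k-1}$. Collecting these over all $k$, we obtain affine functions $a_j\le f$ and points $z_j\in C$ such that
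$$a_j(z_j)>f(z_j)-K,\qquad g:=\sup_j a_j>f-K\ \text{ on } C.$$
If the family is finite, we are done. Otherwise $f(z_j)+\|z_j\|\to\infty$.

Suppose that the lsc function $g|_C$ is discontinuous at $x$. There are then $\gamma>0$, points $y_k\to x$ in $C$, and indices $j_k$ with $a_{j_k}(y_k)>g(x)+\gamma$. Necessarily $j_k\to\infty$. Write $a_k,z_k$ for $a_{j_k},z_{j_k}$, and let $p_k$ be the gradient of $a_k$. Since $a_k(y_k)\ge-K$ and $a_k(z_k)\ge-K$, we have
$$\langle p_k,y_k-x\rangle\ge\gamma, \tag{5}$$
$$\langle p_k,c-y_k\rangle\le f(c)+K\quad\text{for all } c\in C, \tag{6}$$
$$\langle p_k,z_k-x\rangle\ge-K-f(x). \tag{7}$$

By (5), $\|p_k\|\to\infty$. We also have $\|z_k\|\to\infty$. Otherwise, along a subsequence, $z_k$ is bounded and $f(z_k)\to\infty$. With $t_k=f(z_k)^{-1/2}$, the points $(1-t_k)y_k+t_kz_k$ of $C$ then tend to $x$, and at these points $f\ge a_k\ge t_kf(z_k)-K\to\infty$. This contradicts $\bar f(x)<\infty$.

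We may thus assume $p_k/\|p_k\|\to\nu$ and $z_k/\|z_k\|\to v$. By (6), $\langle\nu,c-x\rangle\le0$ on $C$, and by (7), $\langle\nu,v\rangle\ge0$. The half-line $x+\mathbb R_+v$ lies in $\overline C$. Hence $\langle\nu,v\rangle=0$, and this half-line lies in the boundary of $C$. That is impossible in case (b), and also in dimension one.

In dimension two, choose coordinates with $x=0$, $v=(1,0)$ and $\nu=(0,-1)$. Then $C$ lies in the upper half-plane, and $p_k=(\alpha_k,-\beta_k)$ with $\beta_k>0$ for large $k$. Since $\bar f(0)<\infty$, some compact $Q_m\subset C$ is a neighbourhood of $0$ in $C$. So $C$ and $\overline C$ agree near $0$, and $c=(t,0)\in C$ for some $t>0$. Denoting first coordinates by $y_{k,1}$ and $z_{k,1}$, we get from (6) and (7)
$$\alpha_k(t-y_{k,1})\le f(c)+K,\qquad \alpha_kz_{k,1}\ge-K-f(0).$$
As $y_{k,1}\to0$ and $z_{k,1}\to+\infty$, the sequence $(\alpha_k)$ is bounded. Hence $\langle p_k,y_k\rangle\le\alpha_ky_{k,1}\to0$, contradicting (5).

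*Case (c).* We work with the LUR norm, whose unit sphere we denote by $S$. The sets
$$U_n=\{x\in S:f_n(x)>\bar f(x)-K\}$$
form an increasing open cover of $S$. Put $U_0=\emptyset$ and $S_n=S\setminus U_{n-1}$. For each $x\in S$, choose a functional $x^*$ with $\|x^*\|=\langle x^*,x\rangle=1$. For those $n$ with $S_n\ne\emptyset$, define
$$\sigma_n(y)=\sup_{x\in S_n}\langle x^*,y\rangle,\qquad g_n=f_n+n^2(\sigma_n-1).$$
Each $g_n$ is convex and Lipschitz, and $G:=\sup_n g_n\le f$ on $C$.

We claim that $G$ is locally Lipschitz on $C$. We may assume that all $S_n$ are nonempty. Given $y\in C$, choose $m$ with $y\notin S_m$. If $\sigma_m(y)=1$, then $\|y\|=1$ and $\|x_k+y\|\to2$ for some $x_k\in S_m$. This forces $y\in S_m$, because the norm is LUR and $S_m$ is closed. So for some $\gamma>0$ we have $\sigma_n\le\sigma_m\le1-\gamma$ on a neighbourhood of $y$ in $C$, for all $n\ge m$. There $g_n\le f(0)+n-\gamma n^2$, whereas $g_1\ge-2$. Thus $G$ is locally a finite maximum, which proves the claim.

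Each $x\in S$ belongs to some $S_n\cap U_n$, and then $g_n(x)=f_n(x)>\bar f(x)-K$. Therefore $g=\max\{G,f-K\}$ coincides with $G$ on a neighbourhood of $S$ in $C$. In the open ball, both $G$ and $f$ are locally Lipschitz. So $g$ has the required properties. $\square$

## 4 Main results

We now show that each inequality in (3) can have an infinite left-hand side and a finite right-hand side. Both constructions alternate two moves. The first is a very short step that raises $f$ and that a regular approximant $g$ cannot follow. The second runs along a long segment on which $f$ is constant, where convexity prevents $g$ from catching up.

### 4.1 Distance to the relatively continuous functions

**Theorem 5** *Let $\dim X\ge3$ and $\varepsilon>0$. There is $f\in\Gamma(X)$, with closed three-dimensional domain, such that*
$$\kappa(f)\le\varepsilon\qquad\text{and}\qquad d(f,\mathcal C)=+\infty.$$
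*Moreover, $f$ can be chosen so that $\partial f$ is σ-cyclically monotone.*

**Proof.** By scaling and Proposition 2, it suffices to treat $X=\mathbb R^2\times\mathbb R$ and $\varepsilon=1$.

*Step 1: construction.* For a finite set $F\subset\mathbb N=\{1,2,\dots\}$, put
$$s_F=\sum_{n\in F}3^{-n},\qquad u_F=(s_F,s_F^2).$$
Let $b(F)$ be the second largest element of $F$, with $b(F)=0$ if $|F|\le1$. Note that $|F|\le b(F)+1$. Define
$$\varphi_0(u_F)=|F|,\qquad \zeta_0(u_F)=b(F)^2,$$
and let both functions equal $+\infty$ elsewhere in $\mathbb R^2$. They are lsc, because the families $\{F:|F|\le m\}$ and $\{F:b(F)\le m\}$ are compact in $\{0,1\}^{\mathbb N}$.

The convex hull of a nonnegative proper lsc function with bounded domain in $\mathbb R^2$ is lsc ([13, Corollary 3.47]). Thus the convex hulls $\varphi$ and $\zeta$ of $\varphi_0$ and $\zeta_0$ are lsc, with common domain $P=\operatorname{conv}\{u_F\}$. The points $u_F$ lie on a parabola and are exactly the extreme points of $P$. Hence $\varphi(u_F)=|F|$ and $\zeta(u_F)=b(F)^2$. Set
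$$f(u,z)=\begin{cases}\varphi(u)&\text{if } z\ge\zeta(u),\\ +\infty&\text{otherwise.}\end{cases}$$
Then $f\in\Gamma(\mathbb R^3)$, and its domain $C=\operatorname{epi}\zeta$ is closed and has nonempty interior.

*Step 2: $\kappa(f)\le1$.* Near a non-extreme point, the planar set $P$ coincides with the plane or with a closed half-plane. An lsc convex function is continuous relative to each polytope in its domain ([12, Theorem 10.2]), so $\varphi|_P$ is continuous at such a point. Only the points $(u_F,z)\in C$ remain.

Fix $F$ and an integer $m\ge1$, and let $M=4m\,9^m$. We claim that every finite $G\subset\mathbb N$ satisfies
$$|G|\le|F|+1+\frac{b(G)^2}{m}+M(s_G-s_F)^2. \tag{8}$$
If $b(G)>m$, this follows from $|G|\le b(G)+1$. Otherwise $G$ has at most one element greater than $m$. If $G$ and $F$ then agree on $\{1,\dots,m\}$, we have $|G|\le|F|+1$. If they do not, we have $|s_G-s_F|\ge3^{-m}/2$, so the last term of (8) is at least $m$, while $|G|\le m+1$. This proves (8).

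The affine function $\ell(u)=u_2-2s_Fu_1+s_F^2$ satisfies $\ell(u_G)=(s_G-s_F)^2$. Taking convex combinations in (8) gives
$$\varphi\le|F|+1+\zeta/m+M\ell\quad\text{on }P.$$
Hence $f(u,z')\le|F|+1+z'/m+M\ell(u)$ for all $(u,z')\in C$. Since $\ell(u_F)=0$, we obtain $\bar f(u_F,z)\le|F|+1+z/m$. Letting $m\to\infty$ yields $\kappa_f(u_F,z)\le1$.

*Step 3: $d(f,\mathcal C)=+\infty$.* Suppose that $g\in\mathcal C$ and $d(f,g)<\infty$. For each $u\in P$, the function $g(u,\cdot)$ is convex and bounded on $[\zeta(u),+\infty)$, so it is nonincreasing.

Write $q_F=(u_F,b(F)^2)$, and let $\max\emptyset=0$. As $n\to\infty$,
$$q_{F\cup\{n\}}\longrightarrow\big(u_F,(\max F)^2\big).$$
The limit lies on the vertical half-line starting at $q_F$. Continuity of $g|_C$ therefore gives
$$\lim_{n\to\infty}g(q_{F\cup\{n\}})\le g(q_F). \tag{9}$$
Starting from $F_0=\emptyset$, we can thus choose sets $F_k$ with $|F_k|=k$ and $g(q_{F_{k+1}})\le g(q_{F_k})+2^{-k}$. The values $g(q_{F_k})$ are bounded above, whereas $f(q_{F_k})=k$. This is a contradiction.

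*Step 4: σ-cyclic monotonicity.* The function $r(x)=\operatorname{dist}(x,\mathbb R^3\setminus C)$ is concave and continuous on $C$. Hence $\tilde f=f-\min\{1,\sqrt r\}$ belongs to $\Gamma(\mathbb R^3)$, has the same cyclic defect as $f$, and is still at infinite distance from $\mathcal C$.

At a boundary point of $C$, the directional derivative of $\tilde f$ towards any interior point is $-\infty$. So $\operatorname{dom}\partial\tilde f=\operatorname{int}C$, and $\tilde f$ is continuous on this set. By [4, Corollary 5], continuity of the restriction to $\operatorname{dom}\partial\tilde f$ is equivalent to σ-cyclic monotonicity of $\partial\tilde f$. $\square$

**Remark.** Boundedness of $f$ does not restore stability. Use only the sets with $|F|\le N$ in Steps 1–3, and divide the resulting function by $N$. Then $0\le f\le1$ on $\operatorname{dom} f$ and $\kappa(f)\le1/N$, while $N$ applications of (9) give $d(f,\mathcal C)\ge1/2$. No member of $\mathcal C$ approximates this function better than the constant $1/2$ on its domain.

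Theorems 4(a) and 5 together give the following.

**Corollary 6** *For a Banach space $X$, the following are equivalent:*

*(i) $\dim X\le2$;*

*(ii) $d(f,\mathcal C)=\kappa(f)/2$ for every $f\in\Gamma(X)$;*

*(iii) $d(f,\mathcal C)<\infty$ for every $f\in\Gamma(X)$ with $\kappa(f)<\infty$.*

### 4.2 Distance to the functions with a locally bounded selection

A function on a set $D\subset X$ is *locally uniformly continuous* if each point of $D$ has a neighbourhood in $D$ on which the function is uniformly continuous.

**Theorem 7** *Let $\dim X=\infty$. There are an equivalent norm on $X$, with closed unit ball $\mathbf B$, and a continuous convex function $f:\mathbf B\to\mathbb R$ such that*
$$\sup_{\mathbf B}|f-g|=+\infty$$
*for every locally uniformly continuous convex $g:\mathbf B\to\mathbb R$. In particular, $\kappa(f)=0$ and $d(f,\mathcal L)=+\infty$.*

**Proof.** We first construct such a function on a closed bounded convex subset of a closed hyperplane $H$ of $X$, and then extend it to a ball.

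*Step 1: construction.* Let $T$ be the countable set of all nonempty finite sequences $s=(t_1<\dots<t_k)$ of rationals in $(0,1]$. Write $r\preceq s$ if $r\in T$ is an initial segment of $s$. With $t_0=0$, put
$$\tau(s)=t_k,\qquad\delta(s)=t_k-t_{k-1},$$
and let $m(s)$ be the denominator of $t_1$ in lowest terms. Thus $\sum_{r\preceq s}\delta(r)=\tau(s)$.

For $i\ge1$, call the $2^i$ intervals $((j-1)2^{-i},j2^{-i}]\subset(0,1]$ the *$i$-cells*. Let $\pi_i(s)$ be the shortest $r\preceq s$ for which $\tau(r)$ and $\tau(s)$ lie in the same $i$-cell. For $w\in[0,\infty)^T$, define
$$(Aw)_r=\sum_{i\ge1}2^{-i}\sum_{s:\,\pi_i(s)=r}w_s.$$
Then $\sum_r(Aw)_r=\sum_sw_s$.

Every infinite-dimensional Banach space contains a normalized basic sequence ([10, Theorem 1.a.5]). Take one in $H$, and label its terms $e_s,e'_s$ with $s\in T$. Its coordinate functionals, defined on its closed linear span, have norms bounded by some constant $\Lambda$. Fix numbers $\theta_s\in(0,1]$ with $\sum_s\theta_s<\infty$.

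Let $D$ be the set of all points
$$x=\sum_{s\in T}y_se_s+\sum_{s\in T}\theta_sw_se'_s$$
whose coordinates satisfy
$$0\le w_s\le\delta(s),\qquad y_s\ge(Aw)_s\quad(s\in T),\qquad\sum_{s}y_s\le2. \tag{10}$$
Both series converge absolutely, and $0\in D\subset B(0,4)$. The set $D$ is convex. It is closed because, by Fatou's lemma, (10) is preserved under coordinatewise limits. Define a convex function on $D$ by
$$\psi(x)=\sup_{s\in T}\ m(s)\Big(\sum_{r\preceq s}w_r-\frac12\Big)^+. \tag{11}$$

*Step 2: $\psi$ is finite and continuous on $D$.* Fix $x\in D$, with coordinates $(y,w)$. We first show that for each $\varepsilon>0$ there are a finite set $E\subset T$, closed under taking initial segments, and a neighbourhood $V$ of $x$ in $D$ such that
$$\sum_{r\preceq s,\ r\notin E}w'_r\le\varepsilon \tag{12}$$
for all $s\in T$ and all points of $V$, whose coordinates we denote by $(y',w')$.

Choose $i\ge1$ with $2^{-i}\le\varepsilon/2$, and put $\eta=4^{-i}\varepsilon/2$. Let $E$ consist of the finitely many $r$ with $y_r\ge\eta/2$, together with their initial segments. Let $V=D\cap B(x,\eta/(2\Lambda))$. On $V$ we have $y'_r\le\eta$ for all $r\notin E$.

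Divide the initial segments $r$ of $s$ into at most $2^i$ groups, according to the $i$-cell containing $\tau(r)$. Each group consists of consecutive initial segments, and $\pi_i$ maps all of them to the shortest member $r_0$ of the group. If $r_0\notin E$, the sum of $w'_r$ over the group is at most
$$2^i(Aw')_{r_0}\le2^iy'_{r_0}\le2^i\eta.$$
At most one group has $r_0\in E$ and also contains elements outside $E$. In that group, the sum of $\delta(r)$ over $r\ne r_0$ telescopes to less than $2^{-i}$. The left side of (12) is therefore at most $4^i\eta+2^{-i}\le\varepsilon$, as required.

Apply (12) first with $\varepsilon=1/2$, obtaining $E_0$ and $V_0$. On $V_0$, the term of (11) indexed by $s$ vanishes unless the shortest initial segment of $s$ is in $E_0$. Hence there is $m_0$ such that only terms with $m(s)\le m_0$ contribute on $V_0$.

Now take any $\varepsilon>0$, with its $E$ and $V$. Let $\psi_E$ be the maximum of $0$ and of the finitely many terms of (11) with $s\in E$. This function is continuous. Replacing each $s$ by its longest initial segment in $E$, if it has one, we get from (12)
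$$\psi_E\le\psi\le\psi_E+m_0\varepsilon\quad\text{on }V\cap V_0.$$
So $\psi$ is finite and continuous at $x$.

*Step 3: $\psi$ cannot be approximated.* For $s\in T$, put
$$v_s=\sum_{i\ge1}2^{-i}e_{\pi_i(s)},\qquad x_s=\sum_{r\preceq s}\delta(r)\,(v_r+\theta_re'_r).$$
Note that $\|v_s\|\le1$. The coordinates of $x_s$ are $w_r=\delta(r)$ for $r\preceq s$, $w_r=0$ otherwise, and $y=Aw$. In particular $\sum_ry_r=\tau(s)\le1$. It follows that, for all $s,c\in T$, the points $x_s$ and $x_s+v_c$ belong to $D$ and
$$\psi(x_s+v_c)=\psi(x_s)=m(s)\big(\tau(s)-\tfrac12\big)^+. \tag{13}$$

Suppose that $g:D\to\mathbb R$ is convex and locally uniformly continuous, and that $|\psi-g|\le K<\infty$. Define
$$\rho(x)=\sup\{a\in(0,1]: g\text{ is uniformly continuous on }D\cap B(x,a)\}.$$
This function is positive and $1$-Lipschitz on $D$.

We claim that every $s$ with $\tau(s)\le3/4$ has an extension $c\in T$ by one term such that
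$$\frac{\rho(x_s)}8\le\delta(c)\le\frac{\rho(x_s)}4,\qquad g(x_c)\le g(x_s)+(2K+1)\delta(c). \tag{14}$$
Infinitely many one-term extensions satisfy the first condition. For each of them, (13) gives $g(x_s+v_c)\le g(x_s)+2K$, so by convexity
$$g(x_s+\delta(c)v_c)\le g(x_s)+2K\delta(c).$$
The points $x_s+\delta(c)v_c$ and $x_c$ are at distance at most $\theta_c$. Both lie in $D\cap B(x_s,\rho(x_s)/2)$, where $g$ is uniformly continuous. Since $\theta_c$ can be taken arbitrarily small, we can make the values of $g$ at these points differ by at most $\rho(x_s)/8\le\delta(c)$. This proves (14).

Choose a rational $t\in(1/2,5/8)$ whose denominator $m$ exceeds $18K+1$. Start from $s_1=(t)$, and use (14) to pass from $s_k$ to $s_{k+1}$ as long as $\tau(s_k)\le3/4$.

This process stops. Otherwise $\sum_k\delta(s_k)\le1$ and $\|x_{s_{k+1}}-x_{s_k}\|\le2\delta(s_{k+1})$, so $x_{s_k}$ converges to a point of $D$. But $\rho(x_{s_k})\le8\delta(s_{k+1})\to0$, so $\rho$ would vanish at that point.

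Let $s$ be the last sequence obtained, and put $\Delta=\tau(s)-t>1/8$. From $x_{s_1}$ to $x_s$, the function $\psi$ increases by $m\Delta$, by (13), while $g$ increases by at most $(2K+1)\Delta$, by (14). Hence
$$2K\ge(m-2K-1)\Delta>2K,$$
a contradiction.

*Step 4: extension to a ball.* Write $X=H\oplus\mathbb Re$. For $h\in H$ and $t\in\mathbb R$, set
$$f(h+te)=\inf\{\psi(x):x\in D,\ \|h-x\|\le t\}.$$
This is a convex function with values in $[0,+\infty]$ that agrees with $\psi$ on $D$. We check that its restriction to the closed convex set
$$W=\{h+te:t\ge2\operatorname{dist}(h,D)\}$$
is finite and continuous.

Let $h+te\in W$. If $t>0$, some $x\in D$ satisfies $\|h-x\|<t$. Then $f$ is bounded near $h+te$, hence continuous there. If $t=0$, then $h\in D$. For $h'+t'e\in W$, the value $f(h'+t'e)$ is the infimum of $\psi$ over a nonempty subset of $D\cap B(h,\|h'-h\|+t')$. Continuity at $h$ thus follows from Step 2.

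Since $\|h\|-4\le\operatorname{dist}(h,D)\le\|h\|$, the closed convex set $W\cap(8e-W)$ is bounded, contains $D$, and is symmetric about its interior point $4e$. After translation, it is the unit ball $\mathbf B$ of an equivalent norm. The restriction of $f$ to this set has the stated property, because any approximant would restrict to an approximant of $\psi$ on $D$. The last assertion of the theorem follows from Proposition 2. $\square$

Combining Theorem 7 with Proposition 3, we obtain the counterpart of Corollary 6.

**Corollary 8** *For a Banach space $X$, the following are equivalent:*

*(i) $\dim X<\infty$;*

*(ii) $d(f,\mathcal L)=0$ for every $f\in\mathcal C$;*

*(iii) $d(f,\mathcal L)<\infty$ for every $f\in\mathcal C$.*

**Remark.** By Theorem 4(c), the norm in Theorem 7 cannot be LUR. In particular, renorming is necessary in a Hilbert space. Also, a continuous convex function on an open convex set is locally Lipschitz. Hence no bounded perturbation of the function in Theorem 7 has a continuous convex extension to an open convex set containing $\mathbf B$.

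### 4.3 Classification by dimension

The table collects the results for $f\in\Gamma(X)$ and any $\varepsilon>0$. Each infinite value is attained by a single function.

| | $\dim X\le2$ | $3\le\dim X<\infty$ | $\dim X=\infty$ |
|---|:---:|:---:|:---:|
| $\sup\{d(f,\mathcal C):\kappa(f)\le\varepsilon\}$ | $\le\varepsilon/2$ | $+\infty$ | $+\infty$ |
| $\sup\{d(f,\mathcal L):\kappa(f)=0\}$ | $0$ | $0$ | $+\infty$ |

The infinite entries of the first row persist when $\partial f$ is also required to be σ-cyclically monotone.

## References

[1] D. Azagra, 'Global and fine approximation of convex functions', *Proc. London Math. Soc.* **107** (2013), 799–824.

[2] D. Azagra and C. Mudarra, 'Global approximation of convex functions by differentiable convex functions on Banach spaces', arXiv:1411.0471.

[3] D. Azagra and D. Stolyarov, 'Inner and outer smooth approximation of convex hypersurfaces. When is it possible?', *Nonlinear Anal.* **230** (2023), 113225.

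[4] J. Benoist and A. Daniilidis, 'Dual characterizations of relative continuity of convex functions', *J. Austral. Math. Soc.* **70** (2001), 211–223.

[5] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1 (Amer. Math. Soc., Providence, 2000).

[6] B. Cascales, W. Marciszewski and M. Raja, 'Distance to spaces of continuous functions', *Topology Appl.* **153** (2006), 2303–2319.

[7] A. Daniilidis, 'Subdifferentials of convex functions and sigma-cyclic monotonicity', *Bull. Austral. Math. Soc.* **61** (2000), 269–276.

[8] E. Ernst, 'A converse of the Gale–Klee–Rockafellar theorem: continuity of convex functions at the boundary of their domains', *Proc. Amer. Math. Soc.* **141** (2013), 3665–3672.

[9] D. Gale, V. Klee and R. T. Rockafellar, 'Convex functions on convex polytopes', *Proc. Amer. Math. Soc.* **19** (1968), 867–873.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I* (Springer, Berlin, 1977).

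[11] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd edition (Springer, Berlin, 1993).

[12] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, Berlin, 1998).

[14] L. Veselý and L. Zajíček, 'On extensions of d.c. functions and convex functions', arXiv:0810.1433.
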